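# A SHORT CONVERGENCE PROOF FOR THE GENERALIZED THRESHOLDING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Voronin and Chartrand stated that their iterative $p$-thresholding algorithm converges from every initial point to a local minimizer of the associated functional. We give a short, self-contained proof of convergence for $\|A\|_2<1$ and $0<p<2$, which covers all positive $p$ for which their construction is valid. The limit is a stationary point, and a global minimizer if $p\ge1$. For each $0<p<1$, an example in two variables shows that the limit need not be a local minimizer, so this part of the original statement is false. The main step is to show, by linear algebra and Liouville's theorem, that the fixed points form a countable set when $p<1$. Neither a Łojasiewicz inequality nor higher derivatives of the penalty are needed.

***Index Terms***— inverse problems, sparsity, thresholding, nonconvex optimization, global convergence

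## 1. INTRODUCTION

Sparse approximate solutions of a linear system $Ax=b$, with $A\in\mathbb R^{m\times N}$ and $b\in\mathbb R^m$, are often computed by penalized least squares. For the $\ell_1$ penalty, the Iterative Soft Thresholding Algorithm (ISTA) alternates a gradient step with soft thresholding, and converges to a minimizer [1]. Soft thresholding biases large coefficients, however. To reduce this effect, Voronin and Chartrand [2] replaced it by the $p$-thresholding of [3]. The resulting algorithm decreases a functional $F$ that is nonconvex when $p<1$.

Their main theorem [2, Thm. 3.4], given without a full proof, asserts global convergence to a local minimizer of $F$ when $p>0$ and $\|A\|_2<1$. This cannot be proved as printed: for $p<1$, "local minimizer" must be replaced by "stationary point", as it is in the later paper of Woodworth and Chartrand [4]. The difficult assertion is that the whole sequence converges. The known approaches use either a local expansion about a non-isolated stationary point [2, 4] or the Kurdyka–Łojasiewicz inequality [5].

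In this paper, we prove the corrected theorem with no further assumption on $A$, $b$, the regularization parameter, or the initial point. The idea is to allow complex solutions of the fixed point equation. In logarithmic coordinates, these all lie in a product of half-planes. Uncountably many solutions would produce a nonconstant entire curve of solutions, which Liouville's theorem forbids.

Sec. 2 derives what we need about the penalty. Sec. 3 contains the convergence proof. In Sec. 4, examples show why the original statement has to be corrected, and Sec. 5 compares the proof with earlier ones.

## 2. THE THRESHOLDING FUNCTION AND ITS PENALTY

Fix $\tau>0$ and $0<p<2$, and put $\lambda=\tau^{1/(2-p)}$. The thresholding function of [2], which acts on vectors entry by entry, and the corresponding Huber function are:

$$
R(t)=\begin{cases}0&\text{if }|t|\le\lambda\\ t-\tau\operatorname{sgn}(t)|t|^{p-1}&\text{if }|t|>\lambda,\end{cases}
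\qquad
h(t)=\begin{cases}t^2/(2\tau)&\text{if }|t|\le\lambda\\ |t|^p/p-\sigma&\text{if }|t|>\lambda,\end{cases}
$$

where the constant $\sigma$ makes $h$ continuous. For $t>\lambda$ we have

$$R'(t)=1-(p-1)\tau t^{p-2}>0.\tag{1}$$

Thus $R$ is continuous, nondecreasing and onto $\mathbb R$. It is the derivative of $\varphi(t)=t^2/2-\tau h(t)$, which is therefore convex.

The penalty $g$ is defined by the Legendre–Fenchel transform:

$$\frac{s^2}{2}+\tau g(s)=\sup_t\,\big(st-\varphi(t)\big).\tag{2}$$

The supremum is attained at any $t$ with $R(t)=s$. The right side is thus a finite, even, convex function, so $g$ is even and continuous.

**Lemma 2.1.** *For each $t$, the function $s\mapsto(s-t)^2+2\tau g(s)$ is minimized at $s=R(t)$. Also, $g\ge h\ge0$. If $p\ge1$ then $g$ is convex, and if $p<1$ then $g$ is strictly concave on $(0,\infty)$.*

*Proof.* By (2), $(s-t)^2+2\tau g(s)\ge2\tau h(t)$, with equality when $s=R(t)$. This gives the first claim, and taking $s=t$ gives the second. By (1) and the case of equality, $g$ is differentiable on $(0,\infty)$. The first-order condition at $s=R(t)$ then reads $g'(R(t))=t^{p-1}$ for $t>\lambda$. Hence on $(0,\infty)$ the derivative $g'$ is positive, and it is nondecreasing if $p\ge1$ and strictly decreasing if $p<1$. □

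## 3. CONVERGENCE OF THE GENERALIZED THRESHOLDING ALGORITHM

We write $\|\cdot\|$ for the Euclidean and spectral norms, and assume throughout that $\|A\|<1$. The algorithm and the functional are:

$$x^{n+1}=T(x^n),\qquad T(x)=R\big(x+A^T(b-Ax)\big),\tag{3}$$

$$F(x)=\|Ax-b\|^2+2\tau\sum_{k=1}^Ng(x_k).\tag{4}$$

We begin with the usual descent argument [1, 2].

**Lemma 3.1.** *The iterates are bounded, $\|x^{n+1}-x^n\|\to0$, and every limit point of $(x^n)$ is a fixed point of $T$. Every fixed point $\bar x$ satisfies*

$$F(w)\ge F(\bar x)-\|w-\bar x\|^2\quad\text{for all }w\in\mathbb R^N.\tag{5}$$

Inequality (5) implies that $0$ is a Fréchet subgradient of $F$ at $\bar x$, that is, $\bar x$ is a stationary point.

*Proof.* Given $x$, let $Q(w)=\|w-x-A^T(b-Ax)\|^2+2\tau\sum_kg(w_k)$. By Lemma 2.1, $T(x)$ minimizes $Q$. Expanding the squares gives

$$F(w)-F(x)=Q(w)-Q(x)-\|w-x\|^2+\|A(w-x)\|^2.$$

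Taking $x=\bar x$ yields (5). Taking $x=x^n$ and $w=x^{n+1}$ yields

$$F(x^{n+1})\le F(x^n)-(1-\|A\|^2)\,\|x^{n+1}-x^n\|^2.$$

Since $g\ge h$ and $p>0$, the functional $F$ is nonnegative and coercive. So the iterates are bounded and $T(x^n)-x^n\to0$. As $T$ is continuous, limit points are fixed. □

Now let $p<1$, and consider the nonzero fixed points $x$ with a given sign pattern. Number the support $1,\dots,d$, let $\epsilon_k=\operatorname{sgn}x_k$, and let $B$ be the $m\times d$ matrix whose $k$th column is $\epsilon_k$ times that of $A$. Then $\|B\|<1$.

Put $y=x+A^T(b-Ax)$. Since $x=R(y)$, for $k\le d$ we can write

$$y_k=\epsilon_ku_k,\qquad x_k=\epsilon_k(u_k-v_k),\qquad u_k>\lambda,\quad v_k=\tau u_k^{p-1}.$$

Then $Ax=B(u-v)$, and the definition of $y$ gives $v=B^T(b-B(u-v))$. Thus $x$ is determined by the vector $z=(\log u_k)_k$, which solves

$$v+B^TB(u-v)=B^Tb,\qquad u_k=e^{z_k},\quad v_k=\tau e^{-(1-p)z_k}.\tag{6}$$

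We study (6) for all $z\in\mathbb C^d$. Let $H_c=\{z\in\mathbb C^d:\operatorname{Re}z_k\ge-c\text{ for all }k\}$.

**Lemma 3.2.** *Let $p<1$. There is a $c$ such that all complex solutions of (6) lie in $H_c$.*

*Proof.* For arbitrary $u,v\in\mathbb C^d$, put $L(u,v)=v+B^TB(u-v)$. Let $J\subset\{1,\dots,d\}$, and suppose that

$$L(u,v)=0,\qquad u_J=0,\qquad v_{J^c}=0.$$

Then $u\perp v$, so the Hermitian product of the first equation with $u-v$ gives $\|B(u-v)\|=\|v\|$. Hence $\|v\|=\|B^TB(u-v)\|\le\|B\|\,\|v\|$, and $v=0$.

It follows that the linear map $(u,v)\mapsto v$ factors through $(u,v)\mapsto(L(u,v),u_J,v_{J^c})$. As there are finitely many $J$, there is a $\kappa$ with

$$\|v\|\le\kappa\big(\|L(u,v)\|+\|u_J\|+\|v_{J^c}\|\big)\quad\text{for all }u,v,J.$$

For a solution of (6), choose $J=\{k:\operatorname{Re}z_k\le0\}$. Then $L(u,v)=B^Tb$, while $|u_k|\le1$ on $J$ and $|v_k|\le\tau$ off $J$. So every $|v_k|=\tau e^{-(1-p)\operatorname{Re}z_k}$ is bounded independently of the solution. □

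Let $\mathcal E$ be the complex linear span of the functions $e^{-\gamma\cdot z}$ with $\gamma\in[0,\infty)^d$, where $\gamma\cdot z=\sum_k\gamma_kz_k$. It is closed under products and partial derivatives, and each of its members is bounded on every $H_c$. Below, "countable" includes finite.

**Lemma 3.3.** *If the common zero set $Z$ of some functions in $\mathcal E$ lies in $H_c$, then $Z$ is countable.*

*Proof.* Suppose not. Delete from $Z$ every ball with rational center and radius that meets $Z$ in a countable set. What remains is a nonempty set $K$ without isolated points. Let $\mathcal I$ consist of the functions in $\mathcal E$ that vanish on $K$, and let $Y$ be their common zero set. Then $K\subset Y\subset Z\subset H_c$.

We first construct a vector field tangent to $Y$. Choose $a\in K$ and $f_1,\dots,f_r\in\mathcal I$ with linearly independent gradients at $a$, where $r\ge0$ is as large as possible over all such choices. Since $a$ is not isolated in $K$, the inverse function theorem gives $r<d$. Complete these gradients at $a$ to $d-1$ independent vectors by adding constant vectors $w_1,\dots,w_{d-1-r}$. Expansion along the first column defines a vector field $\xi$ by

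$$Df:=\det\big(\nabla f,\nabla f_1,\dots,\nabla f_r,w_1,\dots,w_{d-1-r}\big)=\xi\cdot\nabla f.$$

The components of $\xi$ lie in $\mathcal E$, and $\xi(a)\ne0$. If $f\in\mathcal I$, then $Df$ vanishes on $K$ because $r$ is maximal. Thus $D\mathcal I\subset\mathcal I$.

Next we solve $z'(t)=\xi(z(t))$ in complex time. The field $\xi$ is bounded on $H_{c+1}$, which contains the unit ball about each point of $Y$. By Picard iteration, there is a single $\rho>0$ such that each initial value $z(0)\in Y$ gives a unique holomorphic solution on $|t|<\rho$. This solution stays in $Y$: for $f\in\mathcal I$ and $n\ge0$, the $n$th derivative of $f(z(t))$ at $t=0$ is $(D^nf)(z(0))=0$.

The solution with $z(0)=a$ can therefore be restarted at every point it reaches, always with radius $\rho$. It continues along every path in $\mathbb C$, and by the monodromy theorem it is an entire curve in $Y\subset H_c$. Each $e^{-z_k(t)}$ is then a bounded entire function, hence constant by Liouville's theorem. This contradicts $z'(0)=\xi(a)\ne0$. □

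We can now prove the main result.

**Theorem 3.4.** *Let $0<p<2$, $\tau>0$ and $\|A\|<1$. For every $b$ and every $x^0$, the iterates (3) converge to a fixed point $\bar x$ of $T$. This point satisfies (5), and so is a stationary point of $F$. If $p\ge1$, it is a global minimizer of $F$.*

*Proof.* Let $p<1$. After multiplication by $e^{-(z_1+\dots+z_d)}$, both sides of each equation in (6) belong to $\mathcal E$. By Lemmas 3.2 and 3.3, the solution set is countable. There are finitely many sign patterns, so $T$ has countably many fixed points.

Suppose that $\liminf_nx^n_k<\limsup_nx^n_k$ for some $k$. The steps tend to zero, so every number between these two is a limit point of $(x^n_k)_n$. By Lemma 3.1, each such number is the $k$th coordinate of a fixed point. This contradicts countability, so the bounded sequence $(x^n)$ converges. Its limit is a fixed point and satisfies (5), again by Lemma 3.1.

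Let $p\ge1$, and let $\bar x$ be a limit point, which is fixed by Lemma 3.1. By (1), $R$ is nonexpansive. So is $T$, because $\|I-A^TA\|\le1$. Hence $\|x^n-\bar x\|$ is nonincreasing, and therefore tends to zero. Since $F$ is convex, (5) applied at $\bar x+\theta(w-\bar x)$ gives $F(w)-F(\bar x)\ge-\theta\|w-\bar x\|^2$ for $0<\theta\le1$. Letting $\theta\to0$ shows that $\bar x$ is a global minimizer. □

**Remark 3.5.** Lemma 3.3 can be replaced by a few lines if one quotes two textbook facts [6]. The common zero set $Z$ of finitely many entire functions is locally connected. Also, a function holomorphic near $Z$ whose modulus attains its maximum over a connected component of $Z$ is constant on that component.

If $Z\subset H_c$, apply this to $\prod_k(z_k+c+1)^{-1}$, which has no zeros and tends to $0$ at infinity in $H_c$. It is constant on each component, so each component is compact. The coordinate functions are then constant on each component too. Hence $Z$ is discrete.

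## 4. EXAMPLES

We first show that for every $0<p<1$, the limit can fail to be a local minimizer. Take

$$A=\begin{pmatrix}\tfrac12&\tfrac12\end{pmatrix},\qquad b=4,\qquad\tau=1,\qquad x^0=0.$$

Then $\|A\|<1$, and the input condition $\tau<\|A^Tb\|_\infty^{2-p}$ of [2, Algorithm 1] also holds. By symmetry $x^n=(s_n,s_n)$, where $s_{n+1}=R(s_n/2+2)\ge R(2)>0$. The limit is thus $(s,s)$ with $s>0$. Since $g$ is strictly concave on $(0,\infty)$,

$$F(s+t,s-t)-F(s,s)=2\big(g(s+t)+g(s-t)-2g(s)\big)<0$$

for $0<|t|<s$. This disproves the local minimality asserted in [2, Prop. 3.1 and Thm. 3.4]. The failure occurs on an open set of initial points, because every $x^0$ near $(-4,-4)$ gives $x^1=0$.

Next we consider the restriction $p<2$, which is implicit in [2]. At $p=2$ the threshold $\tau^{1/(2-p)}$ is undefined. For $p>2$, the formula $\operatorname{sgn}(t)\max\{0,|t|-\tau|t|^{p-1}\}$ of [2] is not monotone, so it is not the proximal map of any penalty. Convergence can then fail. With $p=4$, $\tau=1$, $A=1/4$, $b=3$ and $x^0=0$, the iterates alternate between $0$ and $21/64$.

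Finally, one might hope to exclude a continuum of stationary points using only the signs $g'>0$, $g''<0$, $g'''>0$, which hold on $(0,\infty)$ when $p<1$. These signs are not enough. Take

$$\tau=1,\qquad A^TA=\tfrac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A^Tb=\begin{pmatrix}1\\1\end{pmatrix},$$

and a penalty $\tilde g$ with $\tilde g'(s)=1-\frac s2-\frac14\sqrt{1-s^2}$ near $s=1/\sqrt2$. It has the same three signs there. The stationarity equations are $x_2=\sqrt{1-x_1^2}$ and $x_1=\sqrt{1-x_2^2}$, and they hold along an arc of the unit circle.

## 5. RELATION TO PRIOR WORK

The closest work is that of Woodworth and Chartrand [4], to whom the stationary point form of the theorem is due. Lemmas 2.1 and 3.1 reprove facts from [1, 2, 4], and our argument for $p\ge1$ is the standard one for nonexpansive maps. Bayram [7] treats weakly convex penalties when $F$ as a whole is convex. Obtaining convergence by excluding a continuum of limit points goes back to Ostrowski [8] and Meyer [9], and is also the plan of [2, 4]. There the continuum is attacked locally, through higher derivatives of the implicitly defined penalty. Lemmas 3.2 and 3.3 replace that step, and involve only the explicit equation (6).

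The general approach is that of Attouch, Bolte and Svaiter [5]; see [10] for a recent application to the power penalty. It needs the Kurdyka–Łojasiewicz inequality for $F$, a deep input from real analytic or o-minimal geometry, followed by a finite length estimate. It applies far more widely than our argument, and it shows that the steps are summable, which we do not prove. For the present theorem, our proof avoids both stages and uses nothing beyond first courses in complex analysis and differential equations.

For the related $\ell_p$ penalty, Hu, Li, Meng and Yang [11] show that there are finitely many local minimizers, and Bredies, Lorenz and Reiterer [12] use algebraic geometry to prove convergence under additional assumptions. Passing to complex solutions to control real critical points is a familiar strategy, recently used for electrostatic equilibria in [13].

The individual devices in our proof also have precedents. The first step of Lemma 3.2 resembles uniqueness arguments in linear complementarity [14]. In Lemma 3.3, the maximal rank construction is classical [15], as is the test for invariance by repeated differentiation along a vector field (see [16]). Applying Liouville's theorem to the flow of a derivation is the idea behind the Singer–Wermer theorem [17]. Our contribution is to observe that the complex solutions of (6) lie in a product of half-planes, and to deduce convergence from this.

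## 6. REFERENCES

[1] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, vol. 57, pp. 1413–1457, 2004.

[2] S. Voronin and R. Chartrand, "A new generalized thresholding algorithm for inverse problems with sparsity constraints," in *IEEE ICASSP*, 2013.

[3] R. Chartrand, "Fast algorithms for nonconvex compressive sensing: MRI reconstruction from very few data," in *IEEE International Symposium on Biomedical Imaging*, 2009.

[4] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," *Inverse Problems*, vol. 32, 075004, 2016. arXiv:1504.02923.

[5] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[6] H. Grauert and R. Remmert, *Coherent Analytic Sheaves*, Springer, 1984.

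[7] İ. Bayram, "On the convergence of the iterative shrinkage/thresholding algorithm with a weakly convex penalty," arXiv:1510.07821, 2015.

[8] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, 1966.

[9] R. R. Meyer, "Sufficient conditions for the convergence of monotonic mathematical programming algorithms," *J. Comput. System Sci.*, vol. 12, pp. 108–121, 1976.

[10] J. M. M. Brito, F. Lara, and Y. Yuan, "A proximal gradient method for nonconvex nonsmooth optimization with applications," arXiv:2610.32750, 2026.

[11] Y. Hu, C. Li, K. Meng, and X. Yang, "Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems," arXiv:1708.07010, 2017.

[12] K. Bredies, D. A. Lorenz, and S. Reiterer, "Minimization of non-smooth, non-convex functionals by iterative thresholding," *J. Optim. Theory Appl.*, vol. 165, pp. 78–112, 2015.

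[13] A. Enciso and D. Peralta-Salas, "The finiteness conjecture for equilibria of electric fields generated by point charges of one sign," arXiv:2609.03965, 2026.

[14] A. W. Ingleton, "A problem in linear inequalities," *Proc. London Math. Soc.*, vol. 16, pp. 519–536, 1966.

[15] H. Whitney, "Elementary structure of real algebraic varieties," *Ann. of Math.*, vol. 66, pp. 545–556, 1957.

[16] K. Ghorbal and A. Platzer, "Characterizing algebraic invariants by differential radical invariants," in *TACAS*, 2014.

[17] I. M. Singer and J. Wermer, "Derivations on commutative normed algebras," *Math. Ann.*, vol. 129, pp. 260–264, 1955.
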